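# Trading Latency for Bandwidth in Parallel Symmetric Tensor Times Same Vector Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how many communication steps are needed to multiply a symmetric tensor by the same vector in all modes but one, when the bandwidth cost must be nearly optimal. For an $n\times n\times n$ tensor on $P$ processors, the Steiner system algorithm of Al Daas et al. attains the optimal leading bandwidth term $2n/P^{1/3}$ in $\Theta(P)$ steps. We consider atomic algorithms with evenly distributed vectors and relative load imbalance $O(\varepsilon^{3/2})$. For small $\varepsilon$ and $n\ge P\ge\varepsilon^{-15}$, we show that the least number of steps needed to come within a factor $1+\varepsilon$ of that term is
$$\frac43\log_2P+\frac{2}{\sqrt{3\varepsilon}}-\log_2\frac1\varepsilon$$
up to an additive constant. The lower bound rests on a geometric inequality that accounts for how data is grouped into messages. The matching algorithm uses a new layered partition of the tensor. Both results extend to every order $d\ge3$.

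## 1 Introduction

Symmetry reduces the data that a parallel matrix or tensor computation must move, but the known ways of obtaining the full reduction send many messages. Nonsymmetric computations run on processor grids, where large groups of processors need identical data and can collect it in $O(\log P)$ steps. Bandwidth optimal symmetric algorithms use combinatorial designs, in which any two processors share little data and each processor has many partners.

We study this effect for the *Symmetric-Tensor-Times-Same-Vector* (STTSV) computation $\mathbf y=\mathcal A\times_2\mathbf x\times_3\mathbf x$, the main kernel of the higher-order power method and of gradient methods for symmetric CP decomposition. Al Daas et al. [1] proved that its load-balanced bandwidth cost has leading term $2n/P^{1/3}$. Their algorithm uses $P=q(q^2+1)$ processors, exceeds this term by a factor $1+\Theta(P^{-1/3})$, and takes $q^3+3q^2-2$ steps. Its messages contain only $\Theta(n/P^{4/3})$ words, which is a few words when $n=10^4$ and $P\approx10^3$.

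Are these steps the price of exploiting symmetry, or only the price of using a Steiner system? We show that most of them can be avoided, and we determine how many cannot. Our results concern atomic algorithms with evenly distributed vectors (Definition 1) and $n\ge P$. Stated for order three, the contributions are to

1. prove that bandwidth cost $(1+\varepsilon)2n/P^{1/3}$ requires $\frac43\log_2P+2/\sqrt{3\varepsilon}-\log_2(1/\varepsilon)-O(1)$ steps, when $\varepsilon$ is small, $P\ge\varepsilon^{-15}$ and the load imbalance is $O(\varepsilon^{3/2})$;
2. give an algorithm that matches this bound up to $O(1)$ steps, so that the optimal leading bandwidth term is attained in $(\frac43+o(1))\log_2P$ steps;
3. show that, when the relative bandwidth excess and the load imbalance are both $O(P^{-1/3})$, $\Omega(P^{1/6})$ steps are necessary and, for infinitely many $P$, $O(P^{1/6})$ steps suffice;
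4. show that a new partition is needed, because any schedule for the partition of [1] with $o(P^{1/6})$ steps has asymptotically at least twice the optimal bandwidth cost.

The tradeoff has a simple cause. Suppose every processor obtains $s$ entries of $\mathbf x$ in $k$ equal messages. Three entries that arrive in one message have already met at the sender, so a fraction $1/k^2$ of the triples available to the receiver are not new. Every triple must meet somewhere, which suggests $Ps^3(1-1/k^2)\ge n^3$, or $\varepsilon\gtrsim 1/(3k^2)$. We turn this into a proof for arbitrary message sizes, relays, and overlapping communication of $\mathbf x$ and $\mathbf y$. We then construct a partition in which this is essentially the only loss.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the geometric results, which Section 5 uses to prove the lower bounds. Section 6 describes the partition, Section 7 gives the algorithm and its costs, and Section 8 concludes.

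## 2 Related Work

Communication lower bounds originate with Hong and Kung [2], and the geometric method with Irony et al. [3]. Beaumont et al. [4] introduced triangle blocks for symmetric matrices. Al Daas et al. [5, 6] used them to obtain optimal parallel bandwidth constants. Those algorithms rely on an All-to-All collective, whose bandwidth optimal implementation has latency linear in the number of participants. Solomonik et al. [7] proved bandwidth bounds for symmetric tensor contractions. The closest work is [1], from which we take the problem, the owner-compute rule and the inequality that Lemma 1 refines. It treats order three and gives no latency lower bound.

Tradeoffs between latency and bandwidth are known in other settings. Bruck et al. [8] studied them for collectives, where the data to be delivered is prescribed. Here the algorithm also chooses what each processor needs. Solomonik et al. [9] derived tradeoffs from long dependency paths, which STTSV does not have.

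Placing data so that all pairs or tuples meet is a covering design problem [10], studied for distributed computing by Hall et al. [11] and Maheri et al. [12]. Those works measure the data per machine rather than the steps needed to exchange it. Our construction uses several standard ideas: orthogonal arrays from finite fields [13], local dependencies as in locally repairable codes [14], recursion inside the groups of a transversal design (see, e.g., [15]), and recursive doubling and its reversal [16].

## 3 Notations and Preliminaries

Fix an order $d\ge3$. Implied constants depend only on $d$. The symmetric tensor $\mathcal A$ has $d$ modes of dimension $n$, and we compute $\mathbf y=\mathcal A\times_2\mathbf x\cdots\times_d\mathbf x$ on $P\le n$ processors. We write
$$W=\frac n{P^{1/d}},\qquad \nu=\left\lceil\frac nP\right\rceil,\qquad \kappa(\varepsilon)=(d\varepsilon)^{-1/(d-1)},$$
$$\Phi(\varepsilon)=\frac{2(d-1)}d\log_2P+2\kappa(\varepsilon)-2\log_2\kappa(\varepsilon).$$
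For $d=3$, $\Phi$ differs from the expression in the abstract by a constant.

A *point* of the iteration space is a multiset $f$ of $d$ indices. It is *strict* if the indices are distinct. For each distinct $i\in f$, the point has an *update*, which adds a fixed multiple of $a_f\prod_{j\in f-i}x_j$ to $y_i$. Here $f-i$ is $f$ with one occurrence of $i$ removed.

**Definition 1.** An *atomic algorithm* assigns each point to one processor, which performs all of its updates from operands in local memory. Every communicated word is an entry of $\mathcal A$, an entry of $\mathbf x$, or a partial sum of one entry of $\mathbf y$. The algorithm starts with one copy of $\mathbf x$ and ends with one copy of $\mathbf y$, with at most $\nu$ entries of each on any processor.

**Definition 2.** An atomic algorithm is *$\delta$-balanced* if no processor is assigned more than $(1+\delta)\binom nd/P$ strict points.

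The lower bound of [1] also assigns whole points to processors, with $\delta=0$. Our lower bounds allow any initial placement of $\mathcal A$. Our algorithms store one copy of it and never communicate it.

### 3.1 Parallel Computation Model

The network is fully connected and communication proceeds in steps. In one step, a processor may send one message and receive one message. The *latency cost* $L$ is the number of steps. The *bandwidth cost* $B$ is the sum over the steps of the length of the longest message, so the communication time is $\alpha L+\beta B$. The lower bounds use only the consequence that each processor sends at most $B$ words and receives at most $B$ words. Local memory is unlimited. *Time $t$* is the period after step $t$ and before step $t+1$, for $0\le t\le L$.

## 4 Geometric Results

A set of $s$ indices supports at most $\binom sd$ strict points. For $d=3$, this is essentially the inequality of [1, Lemma 2]. We strengthen it for sets that are built by passing messages.

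**Definition 3.** A *growing system* consists of sets $X_p(0)\subseteq\dots\subseteq X_p(L)$ for each processor $p$, such that every nonempty *increment* $X_p(t)\setminus X_p(t-1)$ is contained in $X_{p'}(t-1)$ for a designated processor $p'$, its *partner*.

If all initial sets have size at most $\nu$, then $|X_p(t)|\le2^t\nu$ by induction.

**Lemma 1.** *Consider a growing system and a set $G$ of processors. For $p\in G$, let $F_p$ be a family of $d$-subsets of $X_p(L)$, and suppose these families are pairwise disjoint. Then*
$$\sum_{p\in G}|F_p|+\sum_M\binom{|M|}d\le\sum_{p\in G}\binom{|X_p(L)|}d,$$
*where $M$ ranges over the increments whose processor and partner both belong to $G$.*

*Proof.* The right side counts pairs $(p,f)$ with $p\in G$ and $f$ a $d$-subset of $X_p(L)$. Call a pair *inherited* if $f$ lies inside an increment of $p$ whose partner is in $G$. The increments of one processor are disjoint, so the second sum on the left counts the inherited pairs.

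For each $f\in\bigcup_{p\in G}F_p$, choose $p\in G$ and $t$ with $f\subseteq X_p(t)$ and $t$ as small as possible. If $(p,f)$ were inherited, the increment containing $f$ would be that of step $t$, and its partner would contain $f$ at time $t-1$. This contradicts the choice of $t$. Hence at least $\sum_{p\in G}|F_p|$ pairs are not inherited. ∎

The next lemma will show that a processor cannot send out many results before most of its input has arrived.

**Lemma 2.** *Let $F$ be a family of $d$-subsets of a set $Z$ of size $z$, and let $h$ be a positive integer. Suppose $I,J\subseteq Z$ each have at least $2h$ elements, and no member of $F$ contains distinct elements $i\in I$ and $j\in J$. Then*
$$h^2\binom{z-2h}{d-2}\le\binom zd-|F|.$$

*Proof.* Choose disjoint $h$-subsets of $I$ and of $J$. The left side counts the $d$-subsets of $Z$ with exactly one element in each of them, and none of these belongs to $F$. ∎

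## 5 Memory-Independent Latency Bounds

An atomic algorithm defines two growing systems. Let $X_p(t)$ be the set of $j$ such that $p$ has held $x_j$ by time $t$. These sets form a growing system in which the partner is the sender.

Let $Y_p(t)$ be the set of $i$ such that $p$ is the final owner of $y_i$, or is joined to that owner by a chain of messages that carry partial sums of $y_i$ in increasing steps after $t$. The set $Y_p(t-1)\setminus Y_p(t)$ is carried by the message that $p$ sends in step $t$, and it lies in $Y_{p'}(t)$ for the receiver $p'$. Thus the sets $Y_p(L-t)$ form a growing system in which the partner is the receiver.

Write $X_p=X_p(L)$ and $Y_p=Y_p(0)$, and let $F_p$ be the set of strict points assigned to $p$. If $p$ performs the update of $y_i$ for $f\in F_p$ at time $t$, then
$$f-i\subseteq X_p(t)\quad\text{and}\quad i\in Y_p(t).\tag{1}$$
In particular, $f\subseteq X_p\cap Y_p$. Each element of each increment, in either system, accounts for a different communicated word. Therefore
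$$\sum_p(|X_p|+|Y_p|)\le 2n+PB.\tag{2}$$

### 5.1 Latency Lower Bounds

**Theorem 1.** *There is a constant $\xi_0>0$ with the following property. Let $n\ge P$, let $\varepsilon,\delta\ge0$, and suppose*
$$\xi=\varepsilon+\delta+(d^2+1)P^{-(d-1)/d}\le\xi_0 .$$
*Then every $\delta$-balanced atomic algorithm with $B\le2(1+\varepsilon)W$ has $L\ge\Phi(\xi)-O(1)$.*

*Proof.* Put $\eta=\xi^{1/(d-1)}$ and $\kappa=\kappa(\xi)=\Theta(1/\eta)$. Since $d\ge3$ and $n\ge P$, we have
$$\xi\le\eta^2,\qquad 1\le\nu\le 2WP^{-(d-1)/d}\le\xi W.$$

*Step 1: most processors access about $W$ entries of each vector.* Define $w_p$ by $w_p^d=d!\,|F_p|$. Then $w_p\le|X_p\cap Y_p|$ and $w_p\le\bar w:=(1+\delta)^{1/d}W$. As $\sum_pw_p^d=d!\binom nd\ge PW^d(1-d^2/n)$, we have
$$\sum_pw_p\ge\frac{\sum_p w_p^d}{\bar w^{\,d-1}}\ge PW\left(1-\delta-\frac{d^2}n\right).\tag{3}$$
Let $e_p=|X_p|+|Y_p|-2w_p\ge0$. Inequalities (2) and (3) give
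$$\sum_pe_p\le2\xi PW,\qquad\sum_p(\bar w-w_p)\le2\xi PW.\tag{4}$$
Call $p$ *good* if $e_p\le\eta W$ and $w_p\ge(1-\eta)W$, and let $G$ be the set of good processors. By (4), at most $4\xi P/\eta\le4\eta P$ processors are not good. For good $p$, both $|X_p|$ and $|Y_p|$ are at most $(1+2\eta)W$.

*Step 2: each good processor has a time that nearly separates input from output.* Fix $p\in G$ and put $Z=X_p\cap Y_p$ and $z=|Z|$. Let
$$h_p=\lfloor C\sqrt{e_pW}\rfloor+1,\qquad C^2=2^{d-1}(2d)^{d-2}.$$
If $\xi_0$ is small enough, then $h_p\le W/8$ and $3W/4\le z\le2W$. Since $0\le z-w_p\le e_p$,
$$\binom zd-|F_p|\le\frac{z^d-w_p^d}{d!}\le e_p(2W)^{d-1}<h_p^2\left(\frac W{2d}\right)^{d-2}\le h_p^2\binom{z-2h_p}{d-2}.\tag{5}$$

Let $\tau_p$ be the first time at which $|Z\setminus X_p(\tau_p)|<2h_p$. It exists because $Z\subseteq X_p(L)$, and it is positive because $|X_p(0)|\le\xi W$. Set $J=Z\setminus X_p(\tau_p-1)$ and $I=Z\setminus Y_p(\tau_p)$, so that $|J|\ge2h_p$.

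Suppose a point of $F_p$ contained distinct $i\in I$ and $j\in J$. By (1), its update of $y_i$ would occur at a time $t\ge\tau_p$ with $i\in Y_p(t)\subseteq Y_p(\tau_p)$, which is impossible. Lemma 2 and (5) therefore force $|I|<2h_p$. Hence
$$|X_p(\tau_p)|,\ |Y_p(\tau_p)|\ \ge\ z-2h_p\ \ge\ \max\{W/2,\ w_p-2h_p\}.\tag{6}$$

*Step 3: the earliest input and the latest output are negligible.* Let $t_0=\lfloor\log_2(\eta W/\nu)\rfloor\ge0$. The doubling bound gives $|X_p(t)|\le\eta W$ for $t\le t_0$, and $|Y_p(t)|\le\eta W$ for $t\ge L-t_0$. By (6), $t_0<\tau_p<L-t_0$ for good $p$.

For each good $p$, select its $X$-increments in steps $t_0+1,\dots,\tau_p$ and its $Y$-increments in steps $\tau_p+1,\dots,L-t_0$. These are $\Lambda=L-2t_0$ increments, of total size at least $2(w_p-2h_p-\eta W)$. By (4) and the Cauchy–Schwarz inequality,
$$\sum_{p\in G}h_p\le P+C\sqrt{2\xi}\,PW=O(\eta PW).$$
Discard the selected increments whose partner is not good. Their total size is at most $4\eta P\cdot2B=O(\eta PW)$. We are left with a collection $\mathcal M$ of at most $P\Lambda$ increments such that
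$$\sum_{M\in\mathcal M}|M|\ge2PW(1-O(\eta)).\tag{7}$$

*Step 4: these increments must be numerous.* Write $u_+=\max(u,0)$. Apply Lemma 1 to both systems, and use $(u-d)_+^d\le d!\binom ud\le u^d$ and (4):
$$\sum_{M\in\mathcal M}(|M|-d)_+^d\le\sum_{p\in G}\left(|X_p|^d+|Y_p|^d-2w_p^d\right)\le d\big((1+2\eta)W\big)^{d-1}\cdot2\xi PW.\tag{8}$$

We claim that $\Lambda\ge2\kappa-O(1)$. We may assume $\Lambda\le2\kappa$. Then $dP\Lambda=O(\eta PW)$, because $W\ge\eta^{-2}$, so (7) also holds with $(|M|-d)_+$ in place of $|M|$. Hölder's inequality and (8) give
$$(2PW)^d(1-O(\eta))\le(P\Lambda)^{d-1}\cdot2d\xi PW^d.$$
Thus $\Lambda\ge2\kappa(1-O(\eta))=2\kappa-O(1)$, as claimed.

Finally, $t_0\ge\frac{d-1}d\log_2P-\log_2\kappa-O(1)$, and $L=2t_0+\Lambda$. ∎

Inequalities (2) and (3) alone give $B\ge(2-o(1))W$ as $P\to\infty$ and $\delta\to0$. This is the order-$d$ form of the bandwidth bound in [1].

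### 5.2 Steiner System Partitions

The partition of [1] has $d=3$, $P=q(q^2+1)$ and row blocks of length $b=n/(q^2+1)$. The strict points of processor $p$ involve a set $S_p$ of $(q+1)b$ indices. The Steiner property gives $|S_p\cap S_{p'}|\le2b$ for $p\ne p'$.

**Theorem 2.** *Every atomic algorithm with this assignment of points satisfies*
$$B\ge4(q+1)b-4n/P-2L(L+1)b.$$
*In particular, $L=o(P^{1/6})$ implies $B\ge(4-o(1))n/P^{1/3}$.*

*Proof.* Let $E_{p,p'}$ consist of the $j\in S_{p'}$ such that $p'$ first obtains $x_j$ from $p$. For fixed $p$, at most $L$ of these sets are nonempty. They and $S_p$ are subsets of $X_p$, and any two of them share at most $2b$ elements. Hence
$$|X_p|\ge|S_p|+\sum_{p'}|E_{p,p'}|-L(L+1)b.$$
Also $\sum_{p,p'}|E_{p,p'}|\ge P(q+1)b-n$. Summing over $p$ gives
$$\sum_p|X_p|\ge2P(q+1)b-n-PL(L+1)b.$$
The same argument in the reversed system bounds $\sum_p|Y_p|$. Now apply (2). ∎

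## 6 Layered Block Partitioning

Lemma 1 indicates what an optimal partition should look like. The indices of a processor should split into $k$ equal pieces, each of which is needed in full by other processors. Almost every point that is not inside one piece should be available to only one processor.

Fix an integer $k\ge d$, a power of two $K$, and a prime power $q\ge kK$. Cut the indices into $m=kKq$ consecutive *row blocks* of length $b=\lceil n/m\rceil$. Whenever an interval is too short for a division, we complete it with dummy indices, which are never stored or sent.

A *block* is a multiset of $d$ row blocks, and it contains at most $b^d$ points. A *piece* is a list of $K$ row blocks. A *worker* is a processor that requests $k$ pieces, with repetition allowed, and is assigned only blocks whose row blocks occur in those pieces. We use two kinds of workers.

### 6.1 Layered workers

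Let $r\ge kK$ be a prime power, and take an interval of $kKr$ row blocks. Cut it into $k$ consecutive *layers*, and cut each layer into $K$ consecutive *bands*. Label the $r$ row blocks of each band by the elements of $\mathbb F_r$. Choose distinct $c_1,\dots,c_k\in\mathbb F_r$, and give band $j$ of layer $i$ a vector
$$v_{ij}=(1,c_i,s_{ij})\in\mathbb F_r^d,\qquad s_{ij}\in\mathbb F_r^{d-2}.$$

The *layered family* has one worker for each $u\in\mathbb F_r^d$. From band $(i,j)$, this worker takes the row block labeled $u\cdot v_{ij}$. Its $K$ row blocks in layer $i$ form its $i$th piece, which we index by
$$(i,\ u_1+c_iu_2,\ u_3,\dots,u_d).$$
The index determines the piece. Thus there are $kr^{d-1}$ pieces, each piece is requested exactly $r$ times, and each row block lies in $r^{d-2}$ pieces.

For example, let $d=k=3$, $K=2$, $r=7$ and $(c_1,c_2,c_3)=(0,1,2)$. The following table shows the pieces of worker $u=(1,2,3)$, with $t$ ranging over $\mathbb F_7$.

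| Layer $i$ | $s_{i1},s_{i2}$ | Labels taken | Workers sharing the piece |
|---|---|---|---|
| 1 | 0, 1 | 1, 4 | $(1,t,3)$ |
| 2 | 0, 1 | 3, 6 | $(3-t,t,3)$ |
| 3 | 3, 4 | 0, 3 | $(5-2t,t,3)$ |

A multiset of $d$ bands is *regular* if its vectors are linearly independent, and a block is regular if its multiset of bands is. The row blocks of a regular block are all taken by exactly one worker, the solution of a nonsingular linear system. We assign the block to that worker. Multisets inside one layer are irregular, and there are at most $kK^d$ of them.

**Lemma 3.** *The $s_{ij}$ can be chosen so that at most $(d-1)(kK)^{d-1}$ irregular multisets of bands meet more than one layer.*

*Proof.* At most $(kK)^{d-1}$ multisets repeat a band. Consider $d$ distinct bands, two of which lie in different layers. Their determinant is a polynomial of degree $d-2$ in the coordinates of the $s_{ij}$. It is nonzero, as we see by giving those two bands the zero vector and the others the $d-2$ unit vectors.

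A nonzero polynomial of degree $e$ vanishes at a uniformly random point over $\mathbb F_r$ with probability at most $e/r$ [17]. For random $s_{ij}$, the expected number of such sets that are irregular is therefore at most $(d-2)(kK)^d/r\le(d-2)(kK)^{d-1}$. ∎

We fix such a choice for every layered family.

### 6.2 Grid workers

Cut the $m$ row blocks into $kq$ consecutive *grid pieces*. Group these into consecutive *parts* of $\ell=\lfloor k/d\rfloor$ pieces each, so that there are $O(q)$ parts. The *grid worker* of a multiset of $d$ parts requests their $d\ell$ pieces, and repeats one request $k-d\ell<d$ more times. Every block determines a multiset of parts and can be assigned to its grid worker. We create only the grid workers that are assigned a block.

A band of $r\ge kK$ row blocks meets $O(r/(kK))$ parts. The blocks of one multiset of bands therefore need $O((r/(kK))^d)$ grid workers. By Lemma 3, the irregular blocks of a layered family need

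- $O(r^d/(kK))$ grid workers for the blocks that meet several layers;
- $O(r^dk^{1-d})$ grid workers for the blocks inside one layer.

### 6.3 Data distributions and assignment of computations

The *one-level partition* uses a layered family with $r=q$ on all row blocks, and gives the irregular blocks to grid workers.

The *two-level partition* differs only on the blocks inside one layer. Choose a prime power $q'$ with $\max\{q/k,kK\}\le q'\le2q/k$. A layer has $Kq\le kKq'$ row blocks, so we can place on it a layered family with $r=q'$. The blocks that are irregular for this second family go to grid workers.

Each worker stores the tensor entries of its blocks. For a piece $\pi$, let $D(\pi)$ be the number of requests for it, and put $T(\pi)=\lceil D(\pi)/(kK)\rceil$.

**Lemma 4.** *The numbers of workers in the one-level and two-level partitions are, respectively,*
$$q^d+O\!\left(q^d\Big(\frac1{kK}+k^{1-d}\Big)\right)\quad\text{and}\quad q^d+kq'^{\,d}+O\!\left(q^d\Big(\frac1{kK}+k^{2-2d}\Big)\right).$$
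*Both have $O(kq^{d-1})$ pieces, of which $O(kq)$ are grid pieces. For each row block, the sum of $T(\pi)$ over the pieces containing it is $O(q^d/m)$.*

*Proof.* The numbers of workers and pieces follow by adding the counts of Sections 6.1 and 6.2, using $q'\le2q/k$.

A row block belongs to at most two layered families. Each contributes $r^{d-2}\lceil r/(kK)\rceil\le2q^{d-1}/(kK)$ to the sum. The row block also lies in one grid piece, which is requested by $O(q^{d-1})$ workers, at most $2d$ times each. The sum is therefore $O(q^{d-1}/(kK))=O(q^d/m)$. ∎

## 7 Algorithm

Each worker first assembles one of its pieces by recursive doubling, and then receives each of its other pieces in a single message. We organize this with Kőnig's theorem [18]: the edges of a bipartite multigraph of maximum degree $\Delta$ can be colored with $\Delta$ colors so that every color class is a matching.

Divide the requests for each piece $\pi$ into $\lceil D(\pi)/k\rceil$ *bundles*, all of size $k$ except possibly one smaller bundle. The requests are the edges of a bipartite multigraph between workers and bundles. Color them with $1,\dots,k$. Each worker has exactly one edge of each color, and it becomes the *host* of the bundle at the end of its edge of color 1.

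At least $\lfloor D(\pi)/k\rfloor$ bundles of $\pi$ now have a host. Add further processors, called *helpers*, until $\pi$ has $K\,T(\pi)$ hosts. If a bundle is still without a host, give it to one of these helpers. Helpers are assigned no points, and
$$\text{each piece needs at most $K$ helpers, and none if $kK$ divides $D(\pi)$.}\tag{9}$$
Divide the hosts of $\pi$ into $T(\pi)$ *teams* of size $K$.

Assume that the workers and helpers together number at most $P$. Then $m\le q^2\le q^d\le P\le n$. Let $g$ be the largest power of two that is at most $P/m$.

**Algorithm 1: Layered parallel STTSV**

*Require:* $\mathbf x$ is distributed in consecutive intervals of length $\nu$.

*Ensure:* $\mathbf y$ is distributed in the same way.

1. Spread each row block, in nearly equal intervals, over its own group of $g$ processors.
2. All-gather each row block within its group by recursive doubling.
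3. Send the $j$th member of every team the $j$th row block of the team's piece.
4. All-gather the piece within each team by recursive doubling.
5. For $c=2,\dots,k$, the host of each bundle sends its piece along the bundle's edge of color $c$, if there is one.
6. Each worker performs the updates of its blocks.
7. Run lines 5 to 1 backwards, sending and adding partial sums of $\mathbf y$.

To make line 7 precise, fix an index $i$. For each processor other than the owner that obtains $x_i$, keep only the first message that delivers it. These messages form a tree rooted at the owner, with step numbers increasing away from the root. In the reversed schedule, each processor receives the partial sums of $y_i$ from all its children before sending its own sum to its parent. Every worker that contributes to $y_i$ is in the tree, so the owner obtains $y_i$. Line 7 takes no more steps, and uses no longer messages, than lines 1 to 5.

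### 7.1 Computational Cost Analysis

**Lemma 5.** *Every worker is assigned at most $(1-k^{1-d})(kKb)^d/d!$ points.*

*Proof.* A layered worker has one block for each regular set of bands. Such a set has distinct members and is not inside one layer, so there are at most $((kK)^d-kK^d)/d!$ of them. A grid worker has at most $(\ell Kb)^d\le(kKb)^d/d^d$ points, and $d!/d^d\le2/9<1-k^{1-d}$. ∎

### 7.2 Communication Cost Analysis

**Lemma 6.** *Algorithm 1 has*
$$L\le2\log_2\frac P{kq}+2k+O(1),\qquad B\le2kKb+O(b).$$
*Moreover, $kKb\le(1+1/q)\,n/q$.*

*Proof.* Since $m\le P\le n$, we have $n/P\le b/g\le4n/P$. The source and target intervals of line 1 thus have length $\Theta(n/P)$, and each meets $O(1)$ intervals of the other kind. By Kőnig's theorem, line 1 takes $O(1)$ steps with messages of at most $\nu\le b$ words. Line 2 takes $\log_2g$ steps and has bandwidth cost at most $g\lceil b/g\rceil\le2b$.

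In line 3, each host needs one row block. By Lemma 4, each row block is needed by $O(q^d/m)=O(g)$ hosts. Each of its $g$ holders serves $O(1)$ of them, so this line takes $O(1)$ steps and has bandwidth cost $O(b)$.

The teams are disjoint, so line 4 takes $\log_2K$ steps and has bandwidth cost $(K-1)b$. Each color is a matching and no processor hosts two bundles, so line 5 takes $k-1$ steps and has bandwidth cost $(k-1)Kb$.

Add these costs, use $gK\le P/(kq)$, and double the result for line 7. Finally, $kKb\le(n/q)(1+m/n)$ and $m/n\le q^{2-d}\le1/q$. ∎

We now choose the parameters. We use the consequence of Ingham's theorem [19] that $[z,z+z^{2/3}]$ contains a prime for all large $z$.

**Theorem 3.** *There are constants $C_0$ and $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $n\ge P\ge\varepsilon^{-5d}$, some $C_0\varepsilon^{d/(d-1)}$-balanced atomic algorithm has*
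$$B\le2(1+\varepsilon)W\quad\text{and}\quad L\le\Phi(\varepsilon)+O(1).$$

*Proof.* First let $k$ be any sufficiently large integer with $4k^{3d}\le P^{1/d}$. Let $K$ be the power of two in $[k^{d-1},2k^{d-1})$.

For any prime $q\ge k^{3d}$, there is a prime $q'\in[q/k,(1+1/k)q/k]$, and $q'\ge kK$. By Lemma 4 and (9), the two-level partition needs $O(kKq^{d-1})=O(q^dk^{-d})$ helpers. Its workers and helpers together number at most
$$q^d(1+k^{1-d}+C_1k^{-d})$$
for a constant $C_1$.

Define $z$ by $z^d(1+k^{1-d}+C_1k^{-d})=P$, so that $z\ge2k^{3d}$. Let $q$ be the largest prime that is at most $z$. Then $q\ge z-z^{2/3}\ge z(1-k^{-d})\ge k^{3d}$. The partition therefore fits on $P$ processors, and
$$P=q^d\big(1+k^{1-d}+O(k^{-d})\big).$$
Lemma 6 gives, for a constant $C_2$,
$$B\le2W\Big(1+\frac{k^{1-d}}d+C_2k^{-d}\Big),\qquad L\le\frac{2(d-1)}d\log_2P+2k-2\log_2k+O(1).$$
By Lemma 5, the number of points on any processor is at most
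$$\frac{n^d}{d!\,P}(1-k^{1-d})\big(1+k^{1-d}+O(k^{-d})\big)\le\frac1P\binom nd\big(1+O(k^{-d})\big).$$

Now write $\kappa=\kappa(\varepsilon)$ and take $k=\lceil\kappa+2C_2\rceil$. This choice is allowed for small $\varepsilon$, because $P^{1/d}\ge\varepsilon^{-5}\ge\kappa^{5(d-1)}$ and $5(d-1)>3d$. By the mean value theorem,
$$\varepsilon-\frac{k^{1-d}}d=\frac{\kappa^{1-d}-k^{1-d}}d\ge\frac{d-1}d(k-\kappa)k^{-d}\ge C_2k^{-d},$$
which proves the bandwidth bound. The latency and balance bounds follow from $k=\kappa+O(1)$. ∎

**Corollary 4.** *For sufficiently small $\varepsilon>0$ and $n\ge P\ge\varepsilon^{-5d}$, the least latency cost of a $C_0\varepsilon^{d/(d-1)}$-balanced atomic algorithm with $B\le2(1+\varepsilon)n/P^{1/d}$ is $\Phi(\varepsilon)\pm O(1)$.*

*Proof.* Theorem 3 gives the upper bound. In Theorem 1 we have $\xi=\varepsilon(1+O(1/\kappa(\varepsilon)))$. Hence $\kappa(\xi)=\kappa(\varepsilon)-O(1)$ and $\Phi(\xi)=\Phi(\varepsilon)-O(1)$. ∎

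Taking $\varepsilon=1/\log P$ attains the optimal leading bandwidth term in $\big(\frac{2(d-1)}d+o(1)\big)\log_2P$ steps, for every large $P$ and every fixed order $d\ge3$.

For suitable processor counts, the one-level partition reaches much smaller values of $\varepsilon$, at the price of a constant factor in latency.

**Theorem 5.** *For infinitely many $P$ and all $n\ge P$, there is an $O(P^{-1/d})$-balanced atomic algorithm with*
$$B\le2W\big(1+O(P^{-1/d})\big)\quad\text{and}\quad L=O\big(P^{1/(d(d-1))}\big).$$
*Every atomic algorithm with such balance and bandwidth cost has $L=\Omega(P^{1/(d(d-1))})$.*

*Proof.* Let $k\ge d$ be a power of two, and use the one-level partition with $K=k^{d-2}$ and $q=kK=k^{d-1}$. Each layered piece has $D(\pi)=kK$, so by (9) only the grid pieces need helpers. They need $O(kqK)=O(q^2)$ in total.

Let $P$ be the number of workers and helpers. By Lemma 4, $P=q^d(1+O(1/q))$. Lemmas 5 and 6 give imbalance $O(1/q)$, bandwidth cost at most $2W(1+O(1/q))$, and $L=O(k)$. The lower bound is Theorem 1 with $\xi=O(P^{-1/d})$. ∎

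For $d=3$, the excess bandwidth has the same order as in [1], while the number of steps falls from $\Theta(P)$ to $\Theta(P^{1/6})$.

## 8 Conclusion

We have determined, up to an additive constant, the number of steps that a balanced atomic STTSV algorithm needs to come within a factor $1+\varepsilon$ of the optimal bandwidth term, for small $\varepsilon$ and $n\ge P\ge\varepsilon^{-5d}$. The term in $\log_2P$ is the time needed to spread the input and combine the output. The term $2(d\varepsilon)^{-1/(d-1)}$ arises because entries that travel in one message have already met. The layered partition matches both terms, and it needs no Steiner system at any order.

The threshold on $P$ is not optimized and lies far beyond practical machine sizes, so good layered partitions for moderate $P$ remain to be found. At $\varepsilon=\Theta(P^{-1/d})$ we know the optimal latency only up to a constant factor. Our lower bound does not cover algorithms that encode vector entries or divide the updates of one point among several processors. Its error estimates also use $d\ge3$, which leaves open the corresponding additive-constant result for symmetric matrices.
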